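\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dfc}{def}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Low-rank Approximation with Toeplitz Multipliers:\\
Hard Inputs, Lower Bounds, and Upper Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{itemize}
\item
Pan, Zhao, and Svadlenka explain the success of structured multipliers in low-rank approximation, Toeplitz and subcirculant ones among them, by averaging over the input. We study how far this success extends to all inputs when the rows of the multiplier are neither scaled nor permuted.
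\item
Fix the target rank $r$ and let $r\le l\le n/\log n$. The smallest spectral error factor that a distribution of $n\times l$ Toeplitz multipliers can ensure with probability $2/3$ on every complex input has order $(n/l)^{r-1/2}$. For $h\le r$ Toeplitz blocks of equal width the exponent is $\lceil r/h\rceil-1/2$. Gaussian Toeplitz and Gaussian subcirculant blocks attain these orders.
\item
For any $r\le n/2$ and $r\le l<n$, the optimal factor for subcirculant multipliers lies between $(cn/l)^{r-1/2}$ and $n^C(Cn/l)^{r-1}$, with absolute constants $c$ and $C$. We extend the lower bound to all Toeplitz-like multipliers, with an exponent determined by their displacement structure.
\item
A single real input, built from splines, has error factor at least of order $(n/(69l))^{r-1}/\kappa$ for all Toeplitz multipliers of condition number $\kappa$ at once.
\end{itemize}
\end{abstract}

\section{Introduction}

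\subsection{The problem and our results briefly}

Random sampling approximates a matrix $M$ by projecting it onto the range of a thin product $MB$. Gaussian multipliers $B$ and subsampled random Fourier transforms (SRFTs) are {\em universal}: they are likely to succeed on every fixed input \cite{HMT11}. The dual theorem of Pan, Zhao, and Svadlenka \cite[Theorem 1.4]{PZS} states that any well-conditioned multiplier of full rank is likely to succeed on a random input of small numerical rank.

The tests of \cite{PZS} and \cite{PQY15} suggest that more could be true. There the leftmost columns of random circulant and Toeplitz matrices performed about as well as Gaussian multipliers, even with no oversampling. Moreover a footnote in \cite[Section 1.6]{PZS} carries the SRFT guarantees over to random blocks of circulant matrices.

We prove that the dual theorem cannot be strengthened in this way. For a block of {\em consecutive} columns the worst-case error grows exponentially with the rank, whatever the distribution of the entries. We also prove upper bounds that hold for every input and match the lower bounds when the rank is fixed.

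\subsection{Some definitions}

\begin{itemize}
\item
Matrices are complex unless we call them real. $M^H$, $M^+$, $\mathcal R(M)$, $\sigma_j(M)$, $\|M\|$, and $\|M\|_F$ denote the Hermitian transpose, pseudo inverse, range, $j$th largest singular value, spectral norm, and Frobenius norm. We write $\kappa(M)=\|M\|\,\|M^+\|$.
\item
Coordinates are numbered from $0$. We identify a vector $v\in\mathbb C^n$ with the polynomial $v(z)=\sum_iv_iz^i$.
\item
$Z$ is the $n\times n$ cyclic down-shift matrix and $\omega=\exp(2\pi{\rm i}/n)$. The orthonormal Fourier vectors $f_j=n^{-1/2}(\omega^{-ij})_{i=0}^{n-1}$ satisfy $Zf_j=\omega^jf_j$. Their subscripts are taken modulo $n$.
\item
A {\em subcirculant} matrix has the form $(g~|~Zg~|\dots|~Z^{t-1}g)$. A subcirculant or Toeplitz matrix is {\em Gaussian} if its defining entries are independent real standard normal variables.
\item
$c$ and $C$ are positive absolute constants, which may change from line to line. Subscripts, as in $C_{r,\delta}$, show dependence on parameters.
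\end{itemize}

\subsection{The basic algorithm and its error}

\begin{algorithm}\label{alg} {\rm Range finder; see \cite[Algorithm 4.1]{HMT11} and \cite[Algorithm 1.1]{PZS}.}
\begin{description}
\item[{\sc Input:}] A matrix $M$ with $n$ columns and an $n\times l$ multiplier $B$, $l<n$.
\item[{\sc Computations:}] Form $MB$. Output the orthogonal projection $\tilde M$ of $M$ onto $\mathcal R(MB)$ and the norm $\Delta=\|M-\tilde M\|$.
\end{description}
\end{algorithm}

For a target rank $r$ we call $\Delta/\sigma_{r+1}(M)$ the {\em error factor}. It is governed by one angle. Let the columns of $Q$ form an orthonormal basis of $\mathcal R(B)$, and for a subspace $\mathcal V\subseteq\mathbb C^n$ write
$$\gamma(\mathcal V,B)=\min\{\|Q^Hx\|:~x\in\mathcal V,~\|x\|=1\}.$$
The next lemma is standard in substance. We prove it in Appendix \ref{sgen}.

\begin{lemma}\label{leang}
Let the columns of $V$ be $r$ leading right singular vectors of $M$, and let $\gamma=\gamma(\mathcal R(V),B)$.

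(i) If $\sigma_r(V^HB)>0$, then $\Delta\le 2\sigma_{r+1}(M)\,\|B\|/\sigma_r(V^HB)$.

(ii) If $M$ is square and nonsingular, then $\Delta\ge(\sigma_r(M)^{-2}+\gamma^2\sigma_n(M)^{-2})^{-1/2}$.
\end{lemma}

In particular, let $P$ be the orthogonal projector onto an $r$-dimensional space $\mathcal V$ and let $0<\mu<1$. Then
\begin{equation}\label{eqtest}
M=P+\mu(I-P)\quad\text{has}\quad\sigma_{r+1}(M)=\mu\quad\text{and}\quad
\Delta\ge\frac1{\sqrt2}\min\Big\{1,\frac{\mu}{\gamma(\mathcal V,B)}\Big\}.
\end{equation}
So a hard input amounts to a subspace with a small value of $\gamma$.

\subsection{Three classes of multipliers}

\begin{definition}
The {\em shift defect} of a matrix $B$ with $n$ rows is
$$\dfc(B)=\rank(B~|~ZB)-\rank(B).$$
$\mathcal D_h$ is the class of $n\times l$ matrices with shift defect at most $h$. For $l=ht$, $\mathcal T_h$ and $\mathcal C_h$ are the classes of matrices $(B_1~|\dots|~B_h)$ whose $n\times t$ blocks are Toeplitz and subcirculant, respectively.
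\end{definition}

The classes $\mathcal T_h$ and $\mathcal C_h$ arise when a new block is appended after each failure, as in \cite[Algorithm 1.2]{PZS}. The cyclic shift of a column of a Toeplitz matrix differs from the next column only in coordinate $0$. Hence
$$\mathcal C_h\subseteq\mathcal T_h\cap\mathcal D_h\qquad\text{and}\qquad\mathcal T_h\subseteq\mathcal D_{h+1}.$$

The class $\mathcal D_h$ covers Toeplitz-like multipliers. If a square matrix $A$ has displacement rank $d=\rank(ZA-AZ)$, then any block of its consecutive columns has shift defect at most $d+1$. The displacement rank is at most $2$ for a Toeplitz matrix, is subadditive for sums and for products, and is invariant under inversion. Thus the defect is bounded for the leftmost blocks of the sparse $f$-circulant matrices of \cite{PZS}, of the inverses of bidiagonal matrices with constant diagonals, and of sums and products of a bounded number of these.

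\subsection{Our theorems and their implications}

Hereafter $1\le r\le n/2$, $1\le l<n$, $0<\epsilon<1$, and
$$k=\lceil r/h\rceil.$$
For the classes $\mathcal T_h$ and $\mathcal C_h$ we also assume that $h\le r\le l=ht$, so that $t\ge k$.

Our first hard subspaces consist of discrete splines. Let $b=\lfloor n/(r+k-1)\rfloor$, and for $|\zeta|=1$ write
$$\mathcal S=\{(1+z+\dots+z^{b-1})^k\,p(z^b):~\deg p<r\},\qquad
\mathcal S_\zeta=\{v(\zeta z):~v\in\mathcal S\}.$$
These are $r$-dimensional subspaces of $\mathbb C^n$, and $\mathcal S$ has a real basis.

\begin{theorem}\label{thspl} {\rm Toeplitz blocks.}
Let $B\in\mathcal T_h$ and $B\ne0$. Then

(i) $\displaystyle\gamma(\mathcal S,B)\le\frac\pi2\,\kappa(B)\binom{t-1}{k-1}\Big(\frac\pi b\Big)^{k-1}
\le\frac\pi2\,\kappa(B)\Big(\frac{69\,l}{n}\Big)^{k-1}$, and

(ii) $\gamma(\mathcal S_\zeta,B)\le(Crl/(\epsilon n))^{k-1/2}$ for all $\zeta$ outside a fraction $\epsilon$ of the unit circle.
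\end{theorem}

Part (i) exhibits one real input that is hard for all well-conditioned multipliers of the class, even those chosen with knowledge of the input. Part (ii) needs no assumption on conditioning.

The next theorem needs only the shift defect, and the base of its bound is free of $r$. Write $\mathcal F_a=\mathcal R(f_a~|\dots|~f_{a+r-1})$.

\begin{theorem}\label{thdef} {\rm Toeplitz-like multipliers.}
Let $h\ge1$ and $B\in\mathcal D_h$. Then, for all but at most $\epsilon n$ values $a\in\{0,\dots,n-1\}$,
$$\gamma(\mathcal F_a,B)\le\min\Big\{\Big(\frac{Chl}{\epsilon n}\Big)^{k-1/2},~
\Big(\frac{Cl}{\epsilon n}\Big)^{\lceil r/(2h)\rceil-1}\Big\}.$$
\end{theorem}

In the other direction we bound the error on an arbitrary input.

\begin{theorem}\label{thup} {\rm Upper bounds.}
Let $B$ consist of $h$ independent Gaussian subcirculant blocks, or of $h$ independent Gaussian Toeplitz blocks, of size $n\times t$. Fix any input $M$ and $0<\delta<1$. Each of the following bounds holds with probability at least $1-\delta$:

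(i) $\Delta\le(n/\delta)^C\,(Cn/t)^{k-1}\,\sigma_{r+1}(M)$;

(ii) $\Delta\le C_{r,\delta}\,(1+(t/n)\log n)^{1/2}\,(n/t)^{k-1/2}\,\sigma_{r+1}(M)$.
\end{theorem}

For a class $\mathcal B$ of multipliers, let $K(\mathcal B)$ be the infimum of the numbers $K$ for which some distribution on $\mathcal B$ gives $\Delta\le K\sigma_{r+1}(M)$ with probability at least $2/3$ on every fixed complex input $M$.

\begin{corollary}\label{comain}
Let $h\le r\le l=ht$.

(i) If $l\le n/\log n$, then each $\mathcal B\in\{\mathcal C_h,\mathcal T_h,\mathcal D_h\}$ satisfies
$$c_r\,(n/l)^{\lceil r/h\rceil-1/2}\le K(\mathcal B)\le C_r\,(n/l)^{\lceil r/h\rceil-1/2}.$$

(ii) $(cn/(hl))^{k-1/2}\le K(\mathcal D_h)\le K(\mathcal C_h)\le n^C(Chn/l)^{k-1}$.

(iii) Fix $A,\eta>0$ and let $n$ be large. If $l\le n^{1-\eta}$ and $K(\mathcal D_h)\le n^A$, then $h\ge c_{A,\eta}\,r$. If $r\ge\log n$ and $K(\mathcal T_1)\le n^A$, then $l\ge c_A\,n$.
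\end{corollary}

\begin{proof}
Theorem \ref{thup} gives the upper bounds. Let $\gamma_0$ be the bound of Theorem \ref{thspl}(ii) or of Theorem \ref{thdef} for $\epsilon=1/2$. Given a distribution of $B$, average over $\zeta$ or $a$ to obtain a fixed subspace for which $\gamma\le\gamma_0$ with probability at least $1/2$. Then (\ref{eqtest}) with $\mu\le\gamma_0$ gives $K\ge1/(\sqrt2\gamma_0)$. This proves (i) and (ii).

The first claim of (iii) follows from the second bound of Theorem \ref{thdef}. The second claim follows from its first bound for $h=2$, since $\mathcal T_1\subseteq\mathcal D_2$ and $\lceil r/2\rceil-1/2\ge(\log n)/4$.
\end{proof}

For comparison, a dense Gaussian multiplier has error factor $O((n/l)^{1/2})$ for fixed $r$. By part (iii), a narrow Toeplitz-like multiplier with even a polynomial error guarantee must have a shift defect proportional to the target rank.

\begin{remark} {\rm The recursive algorithm.}
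Run \cite[Algorithm 1.2]{PZS} with a square matrix whose leftmost blocks have defect at most $h$, on the input (\ref{eqtest}) for $\mathcal V=\mathcal F_a$, with a tolerance $\tau\in[\mu,1/2]$. The error $\Delta$ does not increase when $\mathcal R(B)$ grows. Hence, for at least half of the values $a$, the algorithm cannot stop until the width exceeds $(cn/h)(\mu/\tau)^{1/(k-1/2)}$. For the same reason, replacing $B$ by a compressed multiplier $BG$ never helps.
\end{remark}

\begin{remark}\label{rereal} {\rm Real inputs.}
For $r\ge2$, the real and imaginary parts of the vectors of a space of dimension $\lfloor r/2\rfloor$ lie in a real space of dimension $r$, and enlarging $\mathcal V$ cannot increase $\gamma$. So Theorem \ref{thdef} also yields real hard inputs, with $\lfloor r/2\rfloor$ in place of $r$ in the bounds.
\end{remark}

\subsection{Related work and our novelties}

Blocks of the Fourier matrix with consecutive rows and columns are exponentially ill-conditioned \cite{S78}, \cite{B22}, and the power $(l/n)^{r-1}$ is known from super-resolution \cite{DN15}, \cite{LL21}. These results readily show that $\mathcal F_a$ is hard for a well-conditioned subcirculant multiplier. A related ill-conditioning is used in \cite{PZ17} against circulant preprocessing of Gaussian elimination. Our Theorems \ref{thspl}(ii) and \ref{thdef} bound the angle with the {\em range} of the multiplier. They therefore also cover multipliers whose Fourier coefficients are graded in an arbitrary way, and they apply beyond the circulant class.

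The rational function in the proof of Theorem \ref{thdef} follows the Zolotarev method for matrices with displacement structure \cite{BT17}; see also \cite{MRT05}. The unitary completion in that proof comes from Gauss--Szeg\H{o} quadrature \cite{G93}, and the covering argument is that of Cartan's lemma.

A multiplier in $\mathcal C_h$ is a block Krylov matrix for $Z$. Gap-dependent estimates for random Krylov spaces appear in \cite{MMM24} and \cite{CEMMR}, and a sharp exponent for small blocks in \cite{SB26}. There the target is an invariant subspace of the operator that generates the Krylov space. In Theorem \ref{thup} the target is arbitrary, and we know of no earlier bound of this kind for Toeplitz multipliers. The interpolation polynomials of our Lemma \ref{ledist} are of the type used in \cite{LL21}.

Additional randomization changes the problem. Random columns of a random unitary circulant matrix form an SRFT up to a unitary factor, and read in this way the cited footnote of \cite{PZS} is correct. Consecutive columns with randomly signed rows embed subspaces with polylogarithmic oversampling \cite{KMR14}, \cite{KW11}; see \cite{FL17} for a lower bound in that model. Both modifications in general make the shift defect large.

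\subsection{Organization of the paper}

\begin{itemize}
\item In Sections \ref{sspl}, \ref{sdef}, and \ref{sup} we prove Theorems \ref{thspl}, \ref{thdef}, and \ref{thup}.
\item In Section \ref{sex} we evaluate Theorem \ref{thspl} at a size tested in \cite{PZS}.
\item Section \ref{scon} lists the remaining gaps.
\item The Appendix contains auxiliary results.
\end{itemize}

\section{Spline Inputs: Proof of Theorem \ref{thspl}}\label{sspl}

\subsection{Differences of splines}

Note that $b\ge n/(4r)$.

\begin{lemma}\label{lespl}
Let $v\in\mathcal S$ and $w=(1-z)^{k-1}v$. Then $\deg w<b(r+k-1)\le n$, the coefficients of $w$ are constant on consecutive groups of length $b$, and
$$\|w\|\le(\pi/2)(\pi/b)^{k-1}\|v\|.$$
\end{lemma}

\begin{proof}
We have $w=(1+\dots+z^{b-1})(1-z^b)^{k-1}p(z^b)$. This gives the first two claims and the bound $\|w\|\le2^{k-1}\sqrt b\,\|p\|$.

If $z=e^{{\rm i}\theta}$ and $|\theta|\le\pi/b$, then $|1+\dots+z^{b-1}|\ge2b/\pi$. Restrict Parseval's integral to this arc and obtain $\|v\|^2\ge(2b/\pi)^{2k}\|p\|^2/b$. Combine the two estimates.
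\end{proof}

\subsection{One input for all well-conditioned multipliers}

Let $T$ be a block of $B$, and let $y_j(v)$, $0\le j<t$, be the entries of $v^TT$. The Toeplitz structure gives $y_j(zv)=y_{j-1}(v)$ whenever $j\ge1$ and $\deg v\le n-2$. Therefore, for $v$ and $w$ of Lemma \ref{lespl} and for $j\ge k-1$, the number $y_j(w)$ is the backward difference of order $k-1$ of the sequence $y(v)$ at $j$.

Since $h(k-1)<r$, there is a nonzero $v\in\mathcal S$ with $y_0(v)=\dots=y_{k-2}(v)=0$ in every block. We recover the sequence $(y_j(v))_{j\ge k-1}$ from $(y_j(w))_{j\ge k-1}$ by convolution with the first $t-k+1$ Taylor coefficients of $(1-z)^{-(k-1)}$. They are nonnegative and sum to $\binom{t-1}{k-1}$. Hence
$$\|v^TB\|\le\binom{t-1}{k-1}\|w^TB\|\le\frac\pi2\binom{t-1}{k-1}\Big(\frac\pi b\Big)^{k-1}\|B\|\,\|v\|.$$
The vector $x=\bar v/\|v\|$ lies in $\mathcal S$, and $\|Q^Hx\|\le\|B^+\|\,\|B^Hx\|$. This proves the first inequality of part (i).

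The second one is an equality for $k=1$. For $k\ge2$ it follows from the bounds $\binom{t-1}{k-1}\le(et/(k-1))^{k-1}$, $r\le2h(k-1)$, and $8\pi e<69$.

\subsection{Removing the condition number}

Let $L=11l/\epsilon$. If $L>n$, then part (ii) holds trivially because $\gamma\le1$. So assume that $L\le n$.

Let $\zeta$ be uniform on the unit circle and let $E_\zeta=\diag(\zeta^i)_i$. For matrices $X$ with columns $X_i$ and $Y$ with rows $Y^i$,
\begin{equation}\label{eqavg}
\mathbb E\|XE_\zeta Y\|_F^2=\sum_i\|X_i\|^2\|Y^i\|^2.
\end{equation}

{\bf Gluing adjacent columns.} For $1\le j<t$, columns $j$ and $j-1$ of a Toeplitz block are the first $n$ and the last $n$ coordinates of one vector in $\mathbb C^{n+1}$. Let $\mathcal U$ be the span of these vectors over all blocks, so that $\dim\mathcal U\le l$. For $u\in\mathbb C^{n+1}$ write
$$u'=(u_i)_{i<n},\qquad D_\zeta u=(u_i-\zeta u_{i+1})_{i<n}.$$
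If $u\in\mathcal U$, then both vectors lie in $\mathcal R(B)$. The space $D_\zeta\mathcal U$ and the initial columns of the $h$ blocks together span $\mathcal R(B)$. So the orthogonal complement $\mathcal G$ of $D_\zeta\mathcal U$ in $\mathcal R(B)$ has dimension at most $h$.

{\bf Two events.} The matrix $D_1^HD_1$ is the Laplacian of a path with $n+1$ vertices. Its eigenvalues are $4\sin^2\frac{\pi j}{2(n+1)}\ge(\frac{2j}{n+1})^2$ for $0\le j\le n$, and its unit cosine eigenvectors have squared entries at most $2/(n+1)$. Let $P$ project onto the eigenvectors with eigenvalues below $4/L^2$. There are at most $1+(n+1)/L$ of them, so the diagonal entries of $P$ are at most $4/L$.

Apply (\ref{eqavg}) to $P$ and an orthonormal basis of $\mathcal U$. By Markov's inequality, outside an event of probability at most $16l/(3L)\le\epsilon/2$ we have $\|PE_\zeta u\|^2\le\frac34\|u\|^2$ for all $u\in\mathcal U$. Since $\|D_\zeta u\|=\|D_1E_\zeta u\|$, it follows that
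\begin{equation}\label{eqpoin}
\|u\|\le L\|D_\zeta u\|\quad\text{for all }u\in\mathcal U.
\end{equation}

Next let $P'$ project onto the span of the indicator vectors of the $r+k-1$ groups in Lemma \ref{lespl}. Its diagonal entries are at most $1/b$. So, outside another event of probability at most $\epsilon/2$,
\begin{equation}\label{eqmass}
\|Q^TE_\zeta P'\|^2\le2l/(\epsilon b).
\end{equation}

{\bf Summation by parts.} Fix $\zeta$ satisfying (\ref{eqpoin}) and (\ref{eqmass}). For $v\in\mathcal S_\zeta$ write $v^{(i)}=(1-\zeta z)^iv$. Choose a nonzero $v$ such that $g^Tv^{(i)}=0$ for all $g\in\mathcal G$ and $0\le i\le k-2$. This imposes at most $h(k-1)<r$ conditions.

Decompose any $y\in\mathcal R(B)$ orthogonally as $y=g+D_\zeta u$, with $g\in\mathcal G$ and $u\in\mathcal U$. Then $\|u'\|\le L\|y\|$ by (\ref{eqpoin}). For $i\le k-2$ we have $\deg v^{(i)}\le n-2$, and so
$$y^Tv^{(i)}=(D_\zeta u)^Tv^{(i)}=(u')^Tv^{(i+1)}.$$
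Maximizing over unit vectors $y$ gives $\|Q^Tv^{(i)}\|\le L\|Q^Tv^{(i+1)}\|$. The vector $v^{(k-1)}$ lies in the range of $E_\zeta P'$. Hence (\ref{eqmass}) and Lemma \ref{lespl} yield
$$\|Q^Tv\|\le L^{k-1}\sqrt{\frac{2l}{\epsilon b}}\cdot\frac\pi2\Big(\frac\pi b\Big)^{k-1}\|v\|
\le\Big(\frac{Crl}{\epsilon n}\Big)^{k-1/2}\|v\|.$$
Finally $\bar v\in\mathcal S_{\bar\zeta}$, and $\bar\zeta$ is uniform as well. Part (ii) follows.

\section{Toeplitz-like Multipliers: Proof of Theorem \ref{thdef}}\label{sdef}

We may assume that $\rank(B)\ge r$, since otherwise $\gamma=0$.

\subsection{An orthonormal Cauchy-like basis}

\begin{lemma}\label{lebasis}
The space $\mathcal R(B)$ has an orthonormal basis $(q_s)$ such that $(Z-\lambda_sI)q_s\in\mathcal G$ for all $s$, where $|\lambda_s|=1$ and $\mathcal G$ is a space of dimension at most $h$.
\end{lemma}

\begin{proof}
The vectors $y$ with $ZQy\in\mathcal R(Q)$ form a space of codimension $\dfc(B)$. On this space the map $y\mapsto Q^HZQy$ is an isometry. Extend it to a unitary matrix $U$. Then $ZQ-QU$ vanishes on that space, so its range $\mathcal G$ has dimension at most $h$. Multiply $Q$ by a unitary matrix of eigenvectors of $U$, and let $\lambda_s$ be the eigenvalues.
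\end{proof}

Hereafter $Q$ has the columns $q_s$, and we call the numbers $\lambda_s$ {\em nodes}. There are at most $l$ nodes, counted with multiplicity.

\subsection{Most frequency windows are far from the nodes}

Write
$$\rho=\frac{2\pi r}n,\qquad\beta=\frac\epsilon{4l},\qquad R=\frac{2\rho}\beta=\frac{16\pi rl}{\epsilon n}.$$
Given $a$, number the nodes from $1$ so that the distances $d_s=|\lambda_s-\omega^a|$ do not decrease. Let $P_a$ be the orthogonal projector onto $\mathcal F_a$. Call $a$ {\em regular} if
$$d_s\ge\beta s~\text{ for all }s>R\qquad\text{and}\qquad\|P_aQ\|_F^2\le R.$$

\begin{lemma}\label{lereg}
At most $\epsilon n$ values of $a$ are not regular.
\end{lemma}

\begin{proof}
The average of $\|P_aQ\|_F^2$ over $a$ is at most $rl/n$. So the second condition fails for at most $\epsilon n/2$ values.

If the first condition fails, then $\omega^a$ is the center of an open disc of radius $\beta s>2\rho$ containing at least $s$ nodes. Select disjoint discs from this family greedily, the largest first. Their radii sum to at most $\beta l$, and after we double the radii they cover all the centers.

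We have $|\omega^j-1|\ge4|j|/n$ for $|j|\le n/2$. So a disc of radius $y\ge2/n$ centered at a power of $\omega$ contains at most $1+yn/2\le yn$ such powers. Hence there are at most $2\beta ln=\epsilon n/2$ centers.
\end{proof}

\subsection{A vector almost orthogonal to the range}

\begin{lemma}\label{lerat}
Let $a$ be regular. If integers $m\ge\lfloor R\rfloor$ and $j\ge0$ satisfy $m+hj<r$, then
$$\gamma(\mathcal F_a,B)\le\Big(\frac{2eR}{m+j}\Big)^j\min\{1,\sqrt R\},$$
where the first factor is $1$ for $j=0$.
\end{lemma}

\begin{proof}
Write $P=P_a$, and let $A$ be the restriction of $Z$ to its invariant subspace $\mathcal F_a$. This operator is unitary, and its eigenvalues lie within distance $\rho$ of $\omega^a$. Define
$$p(z)=(z-\omega^a)^j,\qquad\psi(z)=\prod_{i=m+1}^{m+j}(z-\lambda_i).$$
For $i>m$ we have $d_i\ge\beta i>2\rho$. So every eigenvalue of $A$ is at distance at least $\beta i/2$ from $\lambda_i$. Thus $\psi(A)$ is invertible and
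\begin{equation}\label{eqzol}
\|\psi(A)^{-1}p(A)\|\le\prod_{i=m+1}^{m+j}\frac Ri\le\Big(\frac{eR}{m+j}\Big)^j.
\end{equation}

Let $\mathcal N\subseteq\mathcal F_a$ be spanned by $Pq_1,\dots,Pq_m$ and by the spaces $\psi(A)^{-1}A^iP\mathcal G$ for $0\le i<j$. Its dimension is less than $r$. Choose a unit vector $x\in\mathcal F_a$ orthogonal to $\mathcal N$. Then $x^Hq_s=0$ for $s\le m$.

Let $s>m$. The polynomial $p(\lambda_s)\psi(z)-\psi(\lambda_s)p(z)$ is the product of $z-\lambda_s$ and a polynomial of degree less than $j$. Also $(A-\lambda_sI)Pq_s\in P\mathcal G$ by Lemma \ref{lebasis}. Consequently
$$p(\lambda_s)Pq_s-\psi(\lambda_s)\,\psi(A)^{-1}p(A)Pq_s\in\mathcal N,$$
and so
$$x^Hq_s=\frac{\psi(\lambda_s)}{p(\lambda_s)}\;x^H\psi(A)^{-1}p(A)Pq_s.$$
The scalar ratio vanishes for $s\le m+j$. For $s>m+j$ its modulus is at most $2^j$, because $|\lambda_s-\lambda_i|\le2d_s$ for $i<s$. Hence $\|x^HQ\|\le2^j\|\psi(A)^{-1}p(A)\|\,\|PQ\|$. Substitute (\ref{eqzol}) and $\|PQ\|\le\min\{1,\sqrt R\}$.
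\end{proof}

\subsection{Completion of the proof}

Let $a$ be regular and write $X=\epsilon n/(16\pi hl)$, so that $R\le k/X$. If $X<4e$, then the first bound of the theorem is trivial. Otherwise take $m=\lfloor R\rfloor\le k-1$ and $j=k-1-m$. Then $m+hj\le h(k-1)<r$, and $2eR/(k-1)\le4e/X$ if $k\ge2$. Since $X^m\le X^{k/X}\le2^k$, Lemma \ref{lerat} gives
$$\gamma\le(4e/X)^{k-1-m}\sqrt{k/X}\le2^k(4e/X)^{k-1}\sqrt{k/X}\le(C/X)^{k-1/2}.$$

The second bound is trivial unless $R\le r/2$. In that case take $m=\lfloor r/2\rfloor$ and $j=\lceil r/(2h)\rceil-1$. Then $m+hj<r$, and $m+j\ge r/2$ if $j\ge1$. Lemma \ref{lerat} gives $\gamma\le(64\pi el/(\epsilon n))^j$. Lemma \ref{lereg} completes the proof.

\section{Gaussian Blocks: Proof of Theorem \ref{thup}}\label{sup}

\subsection{Reduction to minors}

By Lemma \ref{leang}(i) it suffices to bound $\|B\|/\sigma_r(V^HB)$ for a fixed $n\times r$ matrix $V$ with orthonormal columns. An $n\times t$ Gaussian Toeplitz block is the upper half of a $2n\times t$ Gaussian subcirculant block. Padding $V$ with zeros thus reduces the Toeplitz case to the subcirculant case, which we now assume.

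For a block with first column $g$ write
$$\xi_j=f_j^Hg,\qquad u_j=V^Hf_j,\qquad\phi_j=(\omega^{js})_{s=0}^{t-1}.$$
Then $V^H$ times this block equals $\sum_j\xi_ju_j\phi_j^T$, and $\sum_ju_ju_j^H=I$. The variable $\xi_j$ is real standard normal if $2j\equiv0\pmod n$ and complex standard normal otherwise. We have $\xi_{-j}=\bar\xi_j$, and distinct sets $\{j,-j\}$ give independent variables.

For a set $J$ of subscripts let $\xi^J=\prod_{j\in J}\xi_j$. Let $u_J$ and $\phi_J$ be the exterior products of the corresponding vectors, and let $\wedge^dX$ be the matrix of all $d\times d$ minors of $X$. We use three identities and bounds:
\begin{equation}\label{eqcb}
\wedge^d\Big(\sum_j\xi_ju_j\phi_j^T\Big)=\sum_{|J|=d}\xi^Ju_J\phi_J^T,
\end{equation}
\begin{equation}\label{eqpars}
\sum_i|u_i\wedge y|^2=\|y\|^2\quad\text{for }y\in\wedge^{r-1}\mathbb C^r,
\end{equation}
\begin{equation}\label{eqratio}
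\frac1{\sigma_r(X)}\le\frac{\|\wedge^{r-1}X\|_F}{\|\wedge^rX\|_F}\quad\text{if $X$ has $r$ rows and rank $r$}.
\end{equation}
The first is the Cauchy--Binet formula. The second holds because the functional $u\mapsto u\wedge y$ has norm $\|y\|$. The third follows from the SVD.

Let $|i-j|$ denote the cyclic distance modulo $n$.

\begin{lemma}\label{ledist}
If $|J|<k\le t\le n$ and $i\notin J$, then
$$\frac{\|\phi_J\|}{\|\phi_{J\cup\{i\}}\|}\le\sqrt{\frac{2k}t}\;\prod_{j\in J}\max\Big\{2,\frac{kn}{t|i-j|}\Big\}.$$
\end{lemma}

\begin{proof}
The left side is the reciprocal of the distance from $\phi_i$ to the span of the $\phi_j$, $j\in J$. So it is at most $\|p\|$ for any polynomial $p$ of degree less than $t$ that equals $1$ at $\omega^i$ and $0$ at these $\omega^j$.

Let $s=\lfloor t/k\rfloor\ge t/(2k)$, $\theta_j=2\pi|i-j|/n$, and $s_j=\min\{s,\lfloor\pi/\theta_j\rfloor\}$. Then $\min\{s\theta_j,\pi/2\}\le s_j\theta_j\le\pi$, and so
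$$|\omega^{is_j}-\omega^{js_j}|\ge\min\{4s|i-j|/n,\,1\}.$$
Take
$$p(z)=\Big(\frac1s\sum_{a=0}^{s-1}(z\omega^{-i})^a\Big)\prod_{j\in J}\frac{z^{s_j}-\omega^{js_j}}{\omega^{is_j}-\omega^{js_j}}.$$
Its degree is less than $ks\le t$. The first factor has norm $s^{-1/2}$, and on the unit circle the factor for $j$ has modulus at most $\max\{2,n/(2s|i-j|)\}$.
\end{proof}

\subsection{Fixed rank: proof of part (ii)}

Let $X=V^HB$. First suppose that the first columns of the blocks are complex standard normal vectors. Then all $hn$ Fourier coefficients are independent, and their square-free monomials are orthonormal. The Cauchy--Binet formula gives
$$S_d:=\mathbb E\|\wedge^dX\|_F^2=\sum\|u_{J_1\cup\dots\cup J_h}\|^2\prod_{a=1}^h\|\phi_{J_a}\|^2,$$
where the sum runs over the tuples of disjoint sets $J_1,\dots,J_h$ of total size $d$. Note that $S_r>0$ because $ht\ge r$.

Let $d=r-1$. Expand the first factor by (\ref{eqpars}) as a sum over one more subscript $i$. Some set $J_a$ has fewer than $k$ elements, since $r-1<hk$. Insert $i$ into the first such set and apply Lemma \ref{ledist}. Each tuple of total size $r$ arises at most $r$ times, so
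\begin{equation}\label{eqS}
S_{r-1}\le r\,(2k/t)\,(2kn/t)^{2(k-1)}S_r.
\end{equation}

Now return to real first columns. A minor of order at most $r$ involves at most $r^2$ complex linear forms in their entries. After a real orthogonal change of variables it is a polynomial of degree at most $r$ in at most $2r^2$ variables. Such a change preserves both the real and the complex normal law, and the two $L^2$ norms on this finite-dimensional space of polynomials are equivalent. Hence (\ref{eqS}) holds in the real case up to a factor $C_r$.

Apply Markov's inequality to $\|\wedge^{r-1}X\|_F^2$, and apply Theorem \ref{thcw} to the polynomial $\|\wedge^rX\|_F^2$ of degree $2r$. By (\ref{eqratio}), with probability at least $1-\delta/2$,
$$1/\sigma_r(X)\le C_{r,\delta}\,t^{-1/2}(n/t)^{k-1}.$$
Lemma \ref{lenorm}, applied to the $h\le r$ blocks, gives $\|B\|^2\le C_{r,\delta}(n+t\log n)$ with probability at least $1-\delta/2$. Part (ii) follows.

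\subsection{Growing rank: one block}

The constant obtained above grows faster than exponentially in $r$. To avoid this we bound the denominator of (\ref{eqratio}) by means of a single monomial. We then use a polynomial filter to damp the competing monomials in the numerator.

\begin{theorem}\label{thone}
Let $B$ be one $n\times t$ Gaussian subcirculant block, and let $V$ have $k\le t\le n$ orthonormal columns. Then, with probability at least $1-\delta$,
$$1/\sigma_k(V^HB)\le C^k\delta^{-5}\sqrt n\,(n/t)^{k-1}.$$
\end{theorem}

\begin{proof}
Let $t'=\max\{k,\lceil t/2\rceil\}$. In this proof the vectors $\phi_j$ are truncated to length $t'$. Let a set $I_*$ attain
$$\nu=\max_{|I|=k}|u_I|\,\|\phi_I\|>0.$$

{\bf The filter.} Let $d=t-t'+1$. Take the union of the arcs of half-length $\pi/d$ centered at the points $\omega^j$, $j\in I_*$. Convolve its indicator function with the Fej\'er kernel $d^{-1}|1+\dots+z^{d-1}|^2$, using normalized arc length.

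The result is a trigonometric polynomial of degree less than $d$ with values in $[0,1]$. It is at least $4/\pi^2$ at the centers, because the kernel is at least $4d/\pi^2$ on the arc $|\theta|\le\pi/d$. Its mean is at most $\min\{1,k/d\}\le2k/t$, and this is also its mean over the $n$th roots of unity. By the Fej\'er--Riesz theorem it equals $|w|^2$ on the unit circle for a polynomial $w$ of degree less than $d$. Thus the values $w_j=w(\omega^j)$ satisfy
$$|w_j|\le1,\qquad|w_j|\ge2/\pi~\text{ for }j\in I_*,\qquad\sum_j|w_j|^2\le2kn/t.$$

Multiplication by $w$ is given by a $t\times t'$ matrix $Y$ with $\|Y\|\le1$. Therefore $\sigma_k(V^HB)\ge\sigma_k(X)$ for
$$X=V^HBY=\sum_j\xi_jw_ju_j\phi_j^T.$$

{\bf The denominator.} By (\ref{eqcb}), the component of $\wedge^kX$ in the direction of $\phi_{I_*}^T$ has the form $\sum_{|I|=k}c_I\xi^I$, with $|c_{I_*}|\ge(2/\pi)^k\nu$. Lemma \ref{lemon} and Markov's inequality give
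\begin{equation}\label{eqden}
\|\wedge^kX\|_F\ge c^k\delta^4\nu
\end{equation}
with probability at least $1-\delta/2$.

{\bf The numerator.} By (\ref{eqcb}) and (\ref{eqpars}), $\|\wedge^{k-1}X\|_F^2=\sum_i\|N_i\|^2$, where
$$N_i=\sum_{|J|=k-1}\xi^J\Big(\prod_{j\in J}w_j\Big)(u_i\wedge u_J)\,\phi_J.$$
Fix $i$. By the definition of $\nu$ and Lemma \ref{ledist} for the width $t'$, the vector coefficient of $\xi^J$ has norm at most $\sqrt2\,\nu\prod_{j\in J}a_j$. Here $a_i=0$ and
$$a_j=|w_j|\max\Big\{2,\frac{2kn}{t|i-j|}\Big\}\quad\text{for }j\ne i.$$
Write $x=(t/n)^2$ and $G=\prod_j(1+xa_j^2)$. Since $\int_0^\infty\log(1+4k^2/y^2)\,dy=2\pi k$,
$$\log G\le4x\sum_j|w_j|^2+2\sum_{y\ge1}\log(1+4k^2/y^2)\le8k+4\pi k\le21k.$$

Split each set $J$ into the $p$ two-element sets $\{j,-j\}$ that it contains and the remaining part $S$, so that $|S|+2p=k-1$. Then $\mathbb E|\xi^J|^2=2^p$. Monomials with distinct parts $S$ are orthogonal, by the rotational or sign symmetry of each variable.

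We have $1+xa_ja_{-j}\le((1+xa_j^2)(1+xa_{-j}^2))^{1/2}$. Therefore the sum of $\prod a_ja_{-j}$ over all choices of $p$ two-element sets is at most $x^{-p}G^{1/2}$. Use orthogonality across the parts $S$ and the triangle inequality within each of them:
$$\mathbb E\|N_i\|^2\le2\nu^2\sum_S2^px^{-2p}G\prod_{j\in S}a_j^2
\le2^{1+k/2}\nu^2x^{-(k-1)}G\sum_S\prod_{j\in S}(xa_j^2).$$
The last sum is at most $G$. Summing over $i$ gives
$$\mathbb E\|\wedge^{k-1}X\|_F^2\le C^kn\,\nu^2(n/t)^{2(k-1)}.$$
Apply Markov's inequality with failure probability $\delta/2$, and combine the result with (\ref{eqden}) and (\ref{eqratio}).
\end{proof}

\subsection{Several blocks: proof of part (i)}

Write $r=k_1+\dots+k_h$ with $1\le k_a\le k$. For the analysis only, introduce independent $t\times k_a$ matrices $Y_a$ with independent complex standard normal entries. Consider the $r\times r$ matrix
$$A=V^H(B_1Y_1~|\dots|~B_hY_h).$$

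The columns of $A$ outside block $a$ span at most $r-k_a$ dimensions. Choose an $r\times k_a$ matrix $W_a$ with orthonormal columns orthogonal to them, as a measurable function of these columns. Write $X_a=(VW_a)^HB_a$. For a vector $y$ with blocks $y_a$ we have $W_a^HAy=X_aY_ay_a$. Hence
$$\sigma_r(A)\ge h^{-1/2}\min_a\sigma_{k_a}(X_aY_a),\qquad
\sigma_r(V^HB)\ge\sigma_r(A)/\max_a\|Y_a\|.$$

Let $\delta'=\delta/(4h)$. Since $VW_a$ is independent of $B_a$, Theorem \ref{thone} bounds $1/\sigma_{k_a}(X_a)$ with failure probability $\delta'$.

Condition on $X_a$ having full rank. Then $X_aY_a=(X_aX_a^H)^{1/2}G_a$, where $G_a$ is a $k_a\times k_a$ complex standard normal matrix. The squared distance from a column of $G_a$ to the span of the others is exponential with mean $1$, and $\|G_a^{-1}\|_F^2$ is the sum of the reciprocals of these squares. So $\|G_a^{-1}\|^2\le k^2/\delta'$ with failure probability at most $\delta'$.

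By Markov's inequality, each of the bounds $\|Y_a\|^2\le tk/\delta'$ and $\|B_a\|^2\le nt/\delta'$ fails with probability at most $\delta'$. So all $4h$ estimates hold with probability at least $1-\delta$. As $h,k,t\le n$, they give
$$\|B\|/\sigma_r(V^HB)\le(n/\delta)^C(Cn/t)^{k-1}.$$
This completes the proof of Theorem \ref{thup}.

\section{A Numerical Example}\label{sex}

The figures for our input in this section are values of proved bounds; we ran no experiments.

The tests of \cite[Section 5.1]{PZS} include $n=1024$ and $r=32$, with singular values $\sigma_j=1/j$ for $j\le32$ and $\sigma_j=10^{-10}$ for $j>32$. For random singular vectors and Gaussian subcirculant multipliers, the reported mean error is about $10^{-7}$.

Keep these singular values, but let $\mathcal S$ be the leading right singular space, with $h=1$, $k=32$, and $b=16$. Then $(\pi/2)(\pi/16)^{31}<1.92\cdot10^{-22}$. Theorem \ref{thspl}(i) and Lemma \ref{leang}(ii) give the following bounds for {\em every} Toeplitz multiplier of the stated width and condition number.

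\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
width $l$ & $\kappa(B)$ at most & $\gamma$ at most & error $\Delta$ at least\\\hline
$r=32$ & $10^{10}$ & $2\cdot10^{-12}$ & $0.031$\\\hline
$r+20=52$ & $10$ & $1.5\cdot10^{-7}$ & $6\cdot10^{-4}$\\\hline
\end{tabular}
\end{center}

In the first row the error is essentially $\sigma_{32}=1/32$ or worse, so a leading direction is lost entirely. In the second row, with the customary oversampling by $20$, the error still exceeds $\sigma_{33}$ by more than six orders of magnitude.

\section{Conclusions}\label{scon}

For Toeplitz multipliers, the restriction of the dual theorem of \cite{PZS} to average inputs is essential. For fixed rank and $l\le n/\log n$, Corollary \ref{comain}(i) gives the exact order of the error factor that must be accepted in order to cover all complex inputs. Three gaps remain.

\begin{itemize}
\item
For growing $r$ and $h$, the two bounds of Corollary \ref{comain}(ii) differ by a factor of up to $n^C(Ch^2)^k$.
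\item
For real inputs and multipliers of unrestricted condition number, Remark \ref{rereal} gives only about half of the exponent.
\item
Our upper bounds use Gaussian entries. The subcirculant multipliers with entries $\pm1$ tested in \cite{PZS} are covered by our lower bounds only.
\end{itemize}

\bigskip
\noindent{\bf\Large Appendix: Auxiliary Results}
\appendix

\section{General Matrices}\label{sgen}

\begin{proof}[Proof of Lemma \ref{leang}]
(i) Given a unit vector $y$, let $u=B(V^HB)^+V^Hy$. Then $V^H(y-u)=0$ and $Mu\in\mathcal R(MB)$. Hence
$$\|(M-\tilde M)y\|\le\|M(y-u)\|\le\sigma_{r+1}(M)\Big(1+\frac{\|B\|}{\sigma_r(V^HB)}\Big).$$
The fraction is at least $1$, and the claim follows.

(ii) Let $y\ne0$ be orthogonal to $\mathcal R(B)$. Then $w=(M^H)^{-1}y$ is orthogonal to $\mathcal R(MB)$, and so $\Delta\ge\|y\|/\|w\|\ge\sigma_n(M)$. This settles the case $\gamma=1$.

If $\gamma<1$, let a unit vector $x\in\mathcal R(V)$ attain $\gamma$ and take $y=x-QQ^Hx$. Then $\|y\|^2=x^Hy=1-\gamma^2$. So the component of $y$ orthogonal to $\mathcal R(V)$ has squared norm at most $\|y\|^2-|x^Hy|^2=\gamma^2\|y\|^2$. Therefore $\|w\|^2\le(\sigma_r(M)^{-2}+\gamma^2\sigma_n(M)^{-2})\|y\|^2$.
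\end{proof}

\section{Gaussian Polynomials and Matrices}

\begin{theorem}\label{thcw} {\rm (\cite[Theorem 8]{CW01}.)}
Let $p$ be a nonzero real polynomial of degree at most $d$ in any number of independent real standard normal variables. Then, for all $y>0$,
$${\rm Probability}\{|p|\le y\,\mathbb E|p|\}\le Cd\,y^{1/d}.$$
\end{theorem}

\begin{lemma}\label{lemon}
Let $F=\sum_{|J|=k}c_J\xi^J$ for the variables $\xi_j$ of Section \ref{sup}. If $c_I\ne0$, then $\mathbb E|F|^{-1/4}\le C^k|c_I|^{-1/4}$.
\end{lemma}

\begin{proof}
First let $p$ be a linear combination of $1,\xi,\bar\xi,|\xi|^2$ for one complex standard normal variable $\xi$, or of $1,\xi$ for a real one. Let $a$ be any of its coefficients. By the equivalence of norms, the real or the imaginary part of $p$ has mean absolute value at least $c|a|$. Theorem \ref{thcw} gives ${\rm Probability}\{|p|\le y|a|\}\le C\sqrt y$ if $a\neq0$. Hence $\mathbb E|p|^{-1/4}\le C|a|^{-1/4}$.

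Now fix all variables with subscripts outside $I\cup(-I)$. At most $k$ independent variables remain, and $F$ has the above form in each of them. The coefficient of $\xi^I$ is still $c_I$, because no other set of size $k$ contains $I$. Integrate the variables one at a time, each time passing to the coefficient of the corresponding factor of $\xi^I$.
\end{proof}

\begin{lemma}\label{lenorm}
An $n\times t$ Gaussian subcirculant matrix $B$, $t\le n$, satisfies $\|B\|^2\le C(n+t\log(n/\delta))$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
We have $\|Bp\|^2=\sum_j|\xi_j|^2|p(\omega^j)|^2$. Let $L=\lceil n/t\rceil$. Cover the unit circle, at most twice, by at most $t$ half-open arcs $\mathcal A$ of length $2\pi L/n$. Each contains $L$ roots of unity of order dividing $n$. On each arc,
$$\sup_{\mathcal A}|p|^2\le\frac t{2\pi}\int_{\mathcal A}|p|^2+2\int_{\mathcal A}|p|\,|p'|.$$
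Sum over the arcs and use $\|p'\|\le t\|p\|$ to obtain $\sum_{\mathcal A}\sup_{\mathcal A}|p|^2\le28t\|p\|^2$.

The quantity $(\sum_{\omega^j\in\mathcal A}|\xi_j|^2)^{1/2}$ is a $1$-Lipschitz function of the first column of $B$, with mean at most $\sqrt L$. By Gaussian concentration, with probability at least $1-\delta$ it is at most $\sqrt L+\sqrt{2\log(t/\delta)}$ for all the arcs. Combine the two estimates.
\end{proof}

\end{document}
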